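# The Value of Continual Adaptation in Bayesian Frequency Estimation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator who estimates a categorical distribution under $\epsilon$-local differential privacy can redesign the randomized response mechanism after every individual. We determine how much this continual adaptation can save, compared with collecting the data in a few rounds. For log-concave priors, total variation loss and $\epsilon\ge1$, the largest possible saving in sample size is $e^{\epsilon/2}$, up to factors polynomial in $\epsilon$.

We prove two matching results. (i) For every log-concave prior, every alphabet and every $n$, a protocol with at most $6\epsilon$ rounds and $O(\epsilon^6e^{\epsilon/2}n)$ individuals attains, up to a universal constant, the Bayes risk of the best continually adaptive protocol with $n$ individuals. (ii) For every $J$, there are log-concave priors for which $J$ rounds need $e^{\epsilon/2}/\mathrm{poly}(J,\epsilon)$ times as many individuals as $J+1$ rounds. The protocol in (i) builds its mechanisms by simulating the adaptive protocol on posterior samples.

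**Keywords:** Local differential privacy, frequency estimation, rounds of adaptivity, posterior sampling, log-concave priors

## 1 Introduction

Suppose that individuals hold sensitive categories $X_1,X_2,\ldots\in[K]$, drawn independently from $\mathrm{Cat}(\theta)$. An aggregator wants to estimate $\theta$, but sees only one randomized response from each individual.

**Definition 1 (Local differential privacy).** A mechanism is a finite family of nonzero vectors $Q_y\in[0,1]^K$, where $Q_y(x)$ is the probability of response $y$ on input $x$. It is $\epsilon$-LDP if $Q_y(x)\le e^\epsilon Q_y(x')$ for all $x,x',y$.

Aydın and Yıldırım (2024) proposed AdOBEst-LDP, which chooses a new mechanism for each individual from a posterior sample of $\theta$. They contrast this continual adaptation with earlier two-stage methods. They prove that the posterior converges, and they report gains over standard randomized response in simulations. This leaves open what continual adaptation can achieve that a well-designed protocol with a few rounds cannot.

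We answer this question for log-concave priors. The class contains Dirichlet priors with parameters at least one, uniform priors on convex shape-constrained models, and truncated Gaussian priors. It also contains every posterior obtained from these priors, because the likelihood of a response is linear in $\theta$.

**Contribution:**

- **An imitation mechanism.** Given an adaptive protocol and a current posterior, we construct a single $\epsilon$-LDP mechanism that imitates the protocol. Up to an explicit remainder, one batch of its responses halves the information that the adaptive protocol could still provide.
- **An upper bound for all log-concave priors.** Any adaptive protocol is matched in $6\epsilon$ rounds with $O(\epsilon^6e^{\epsilon/2})$ times as many individuals (Theorem 1). No constant depends on $K$, $n$ or the prior.
- **A matching lower bound.** One additional round can be worth a factor $e^{\epsilon/2}/\mathrm{poly}(J,\epsilon)$ (Theorem 2). Hence the exponent $1/2$ cannot be improved with any $e^{o(\epsilon)}$ number of rounds.

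**Outline:** Section 2 reviews related work. Section 3 defines the problem and the batched protocol, and Section 4 constructs its mechanisms. Section 5 states the main theorems, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Literature

Minimax frequency estimation over the whole simplex is well understood (Duchi et al., 2018; Ye and Barg, 2019), and the standard rates are not improved by sequential interaction (Acharya et al., 2023). In regular one-parameter models, two stages are asymptotically efficient (Steinberger, 2024). These results do not compare numbers of rounds for a given high-dimensional prior at a finite sample size.

For other tasks, interaction can help exponentially in the size of the problem, even at constant $\epsilon$. Kasiviswanathan et al. (2011) separated interactive from non-interactive protocols. Joseph et al. (2020) separated $J$ rounds from $J+1$ rounds using pointer chasing (Nisan and Wigderson, 1993). Theorem 1 shows that, under a log-concave prior, the gain in frequency estimation is bounded in terms of $\epsilon$ alone. Theorem 2 also uses pointer chasing. Its new step is to embed that problem in a log-concave prior so that solving it reduces the total variation risk.

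Several tools come from earlier work. Section 4.1 combines a regularized form of Lewis weights, obtained by the contraction argument of Cohen and Peng (2015), with the random halfspace mechanism of Duchi et al. (2018). Lemma 1 is a sequential analogue of an inequality of Aras et al. (2019). Lemma 2 is a discrete version of the log-determinant computation in stochastic localization (Eldan, 2013; Klartag and Lehec, 2026). Revealing a little information in order to control a posterior covariance is an idea found in Eldan (2020). The bound on information about a hypercube in Appendix A.5 is of the kind used by Duchi and Rogers (2019).

## 3 Problem definition and general framework

Throughout, $\epsilon\ge1$ and $r=e^\epsilon$. The letters $c,C,C_0,C_1,\ldots$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

The parameter $\theta$ has a prior $\Pi$ on the probability simplex $\Delta\subset\mathbb R^K$. A *$J$-round protocol* queries individuals in $J$ batches. Each individual responds once, through an $\epsilon$-LDP mechanism chosen from public randomness and the responses of earlier batches. Define
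$$R_J(\Pi,n)=\inf\mathbb E\|\hat\theta-\theta\|_1,$$
where the infimum is over all estimators and all $J$-round protocols with at most $n$ individuals. The loss is twice the total variation distance. Continual adaptation corresponds to $R(\Pi,n):=R_n(\Pi,n)$.

**Assumption 1.** The prior $\Pi$ has a log-concave density on the affine hull of its support.

Allowing a factor $\Lambda$ in risk, the price of using only $J$ rounds is
$$\mathrm{Price}(\epsilon,J,\Lambda)=\inf\{g:\ R_J(\Pi,gn)\le\Lambda R(\Pi,n)\text{ for all }K,\ n\text{ and log-concave }\Pi\}.$$

Fix a *reference protocol* with $n$ individuals, such as a nearly optimal adaptive protocol or AdOBEst-LDP itself. By fixing a favorable value of its public randomness, we may assume that it chooses its mechanisms deterministically. Algorithm 1 converts it into a batched protocol. The reference protocol is only simulated, and is never run on real individuals.

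> **Algorithm 1: Batched imitation**
>
> **Input:** a prior $\Pi$, a reference protocol, and integers $J$ and $N$.
>
> Set $\nu=\Pi$. In each of $J$ rounds:
>
> **Step 1.** Query $N$ new individuals with the Gaussian subset mechanism for $\nu$ (Section 4.1).
>
> **Step 2.** In the same batch, query $N$ new individuals with the imitation mechanism for $\nu$ (Section 4.2).
>
> **Step 3.** Replace $\nu$ by the posterior given all responses so far.
>
> **Output:** the mean of $\nu$.

## 4 Constructing the randomized response mechanisms

Fix a log-concave law $\nu$ on $\Delta$ with mean $\bar\theta$. We exclude the trivial case of a point mass. Write
$$\theta=\bar\theta+AZ,$$
where $A$ has full column rank and $Z$ is log-concave and isotropic, that is, centered with identity covariance. Note that $A^\top\mathbf 1=0$. Let $a_i^\top$ be the $i$th row of $A$. The *spread* of $\nu$ is
$$S(\nu)=\sum_i|a_i|=\sum_i\sqrt{\mathrm{Var}_\nu(\theta_i)}.$$
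It bounds the risk of the estimate $\bar\theta$.

### 4.1 The Gaussian subset mechanism

For $\lambda>0$, define weights $s_i$ and matrices $H,G$ by
$$H=\frac1\lambda\sum_i\frac{a_ia_i^\top}{s_i},\qquad G=(I+H)^{-1},\qquad s_i^2=a_i^\top Ga_i. \tag{1}$$
Indices with $a_i=0$ have $s_i=0$ and are omitted from sums that divide by $s_i$.

For a batch of $N$ individuals, take $\lambda=N^{-1/2}$. Each individual receives an independent public vector $\zeta\sim\mathcal N(0,G)$. On input $x$, the individual reports a sign with mean $\frac13\,\mathrm{sign}\langle a_x,\zeta\rangle$. This is a randomized answer to whether $x$ lies in a random subset. Its likelihood ratios are at most $2$, so it is $\epsilon$-LDP.

**Proposition 1.** *Equation (1) has a unique solution with $s_i>0$ whenever $a_i\ne0$. Let $\nu'$ be the posterior after $N$ responses of the Gaussian subset mechanism. For every matrix $0\preceq B\preceq I$,*
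$$\mathbb E\,S(\nu')\le C\Big(\frac{\mathrm{Tr}\,B}{\sqrt N}+\sum_i\sqrt{a_i^\top(I-B)a_i}\Big).$$

Thus any $d$ directions of uncertainty can be removed at a cost of $d/\sqrt N$ in risk.

### 4.2 The imitation mechanism

The second mechanism asks the questions that the reference protocol would ask if $\theta$ were a posterior sample. Categories that are unusually rare under the sample receive extra weight.

> **Algorithm 2: The imitation mechanism**
>
> **Step 1.** Draw $\theta'\sim\nu$ and simulate the reference protocol on data from $\mathrm{Cat}(\theta')$. Let $Q^1,\ldots,Q^n$ be the mechanisms it uses.
>
> **Step 2.** For $\ell=0,\ldots,\lceil\epsilon\rceil$, let $\mathcal A_\ell$ be the set of $x$ with $\bar\theta_x>0$ and $\min\{\lceil\epsilon\rceil,\lfloor\ln_+(\bar\theta_x/\theta'_x)\rfloor\}=\ell$.
>
> **Step 3.** For each triple $(t,y,\ell)$, put
> $$\beta=\max_xQ^t_y(x),\qquad\varphi=Q_y^t/\beta,\qquad\psi_{ty\ell}=\varphi\mathbf 1_{\mathcal A_\ell},\qquad w_{ty\ell}=\beta\,\frac{\langle\psi_{ty\ell},\bar\theta\rangle+2/r}{\langle\varphi,\theta'\rangle}.$$
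>
> **Step 4.** Averaging over Step 1, define $\Xi(\psi)=\frac1{60\epsilon n}\,\mathbb E\sum_{t,y,\ell}w_{ty\ell}\mathbf 1\{\psi_{ty\ell}=\psi\}$.
>
> **Response.** On input $x$, report $\psi$ with probability $\Xi(\psi)(\psi(x)+2/r)$. Report $\perp$ with the remaining probability.

Only finitely many vectors $\psi$ occur. Let $\tilde Q$ denote this mechanism. Its Fisher information about $Z$ at $\bar\theta$, and the average Fisher information of the reference protocol, are
$$F=\sum_y\frac{A^\top\tilde Q_y\tilde Q_y^\top A}{\langle\tilde Q_y,\bar\theta\rangle},\qquad F^{\rm ref}=\mathbb E\sum_{t,y}\frac{A^\top Q^t_y(Q_y^t)^\top A}{\langle Q_y^t,\theta'\rangle}.$$

**Proposition 2.** *The imitation mechanism is well defined and $\epsilon$-LDP. It satisfies $F^{\rm ref}\preceq180\,\epsilon^2nF$.*

Let $Y$ be the transcript of the reference protocol on $n$ hypothetical individuals. Given $\theta$, it is independent of the real responses. The mutual information $I(\theta;Y\mid W)$ measures what the reference protocol could still teach an aggregator who holds data $W$. The next result is the main step of the upper bound.

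**Proposition 3.** *Let $\theta\sim\nu$, and let $W$ consist of $N=gn$ responses of the imitation mechanism, where $g\ge1$ is an integer. Put $L=\ln(gr)$. For every $\Lambda\ge1$,*
$$I(\theta;Y\mid W)\le\frac{I(\theta;Y)}{2\Lambda}+C\Lambda L^5\,S(\nu)\sqrt{\frac{nr}{g}}.$$

## 5 Theoretical analysis

### 5.1 Matching continual adaptation in a few rounds

The first round already comes within a factor of the optimal risk that depends only on $\epsilon$.

**Proposition 4.** *Suppose Assumption 1 holds and the reference protocol has risk $\rho$. After $N$ responses of the Gaussian subset mechanism for $\Pi$, the posterior $\nu'$ satisfies*
$$\mathbb E\,S(\nu')\le C\big(1+\sqrt{nr/N}\big)\rho.$$

So one round with $e^\epsilon n$ individuals always suffices. Imitation reduces this overhead to its square root.

**Theorem 1.** *Suppose Assumption 1 holds. Let $1\le\Lambda\le e^\epsilon$ and $J=1+\lceil\epsilon/\ln(4\Lambda/3)\rceil$. For all $K$ and $n$,*
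$$R_J\big(\Pi,\ C\Lambda^3\epsilon^6e^{\epsilon/2}n\big)\le C\Lambda^2R(\Pi,n),$$
*and Algorithm 1 attains this bound.*

Taking $\Lambda=1$ gives a universal constant factor in risk with at most $6\epsilon$ rounds. Taking $\Lambda=e^{\delta\epsilon}$ needs at most $2+1/\delta$ rounds.

The exponent comes from combining the two mechanisms. Ignoring powers of $\epsilon$, repeated use of Proposition 3 leaves the reference protocol with $S\sqrt{nr/g}$ units of new information. Under log-concavity, this resolves at most about that many directions. By Proposition 1, each direction can instead be measured directly at a cost of $1/\sqrt{gn}$. The total cost is $S\sqrt r/g$, which is smaller than the current spread $S$ once $g$ exceeds $\sqrt r$.

### 5.2 The value of one more round

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $J\ge1$ and $\Lambda\ge1$, and suppose that*
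$$g:=\frac{e^{\epsilon/2}}{(2J\Lambda\epsilon)^C}\ge1.$$
*Then there are $K$, $n$ and a log-concave prior $\Pi$ such that*
$$R_J(\Pi,gn)>\Lambda\,R_{J+1}(\Pi,n).$$

Since $R\le R_{J+1}$, the two theorems together determine the price.

**Corollary 1.** *Let $\epsilon\to\infty$, with $6\epsilon\le J\le e^{o(\epsilon)}$ and $C\le\Lambda\le e^{o(\epsilon)}$. Then*
$$\mathrm{Price}(\epsilon,J,\Lambda)=e^{(1/2+o(1))\epsilon}.$$
*If $J$ and $\Lambda$ are polynomial in $\epsilon$, the price equals $e^{\epsilon/2}$ up to factors polynomial in $\epsilon$.*

## 6 Conclusion

For log-concave priors, the advantage of continual adaptation is controlled by the privacy level alone, and its largest value is $e^{\epsilon/2}$ up to polynomial factors. Posterior sampling provides a way to move any adaptive protocol to a few rounds at this price.

The results have limits. For a single round, we show only that the exponent lies between $1/2$ and $1$. The priors in Theorem 2 are specially constructed and have large alphabets, so the theorem makes no claim about Dirichlet priors. Algorithm 1 takes a reference protocol as input and uses exact posterior expectations; we have not studied its running time or optimized its constants. We also do not treat protocols in which an individual responds more than once.

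## A Proofs

### A.1 Preliminary results

For a real random variable, $\|\cdot\|_p$ denotes the $L_p$ norm. We use the following known facts.

**(F1)** Log-concavity is preserved by affine maps, independent products and conditioning on convex sets. A real log-concave $U$ satisfies $\|U\|_p\le Cp\|U\|_1$ for $p\ge1$, and its density is at most $\mathrm{Var}(U)^{-1/2}$. If $U\ge0$ has mean $1$, then $\mathbb P(U\le\delta)\le\delta$ for $\delta<1$, and $\mathbb E(U-t)_+\le Ce^{-ct}$ for $t\ge0$. See Lovász and Vempala (2007). The lower tail bound follows from $\mathbb P(U\ge1)\ge1/e$ and log-concavity of the survival function.

**(F2)** An isotropic log-concave vector in $\mathbb R^M$ has differential entropy at least $-CM$ (Klartag and Lehec, 2024, equation (6)).

**(F3)** If $Z$ is isotropic and log-concave and $M$ is a symmetric matrix, then $\mathrm{Var}(Z^\top MZ)\le8\|M\|_{\rm HS}^2$ (Letwin, 2026).

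Fact (F3) is used only in Lemma 2. The earlier bound of Klartag (2023) gives it with $C\ln K$ in place of $8$. With that bound, the proof of Theorem 1 needs an extra factor $\mathrm{polylog}(K)$ in individuals and $O(\ln\ln(3K))$ extra rounds.

We also use two elementary inequalities. If $\eta=U-\mathbb E[U\mid\mathcal F]$ and $\hat U$ is $\mathcal F$-measurable, then
$$\|\eta\|_p\le2\|U-\hat U\|_p,\qquad\|\eta\|_2\le\|\eta\|_1^{1/3}\|\eta\|_4^{2/3}. \tag{2}$$
Finally, every $\epsilon$-LDP mechanism satisfies
$$\sum_y\frac{Q_y(x)^2}{\langle Q_y,\theta\rangle}\le r\qquad(x\in[K],\ \theta\in\Delta). \tag{3}$$

**Lemma 1.** *For every law $\nu$ of $\theta$, we have $I(\theta;Y)\le S(\nu)\sqrt{nr}$.*

*Proof.* Let $m_t=\mathbb E[\theta\mid Y_{1:t}]$ and $L_t=Q^t_{Y_t}/\langle Q^t_{Y_t},m_{t-1}\rangle$. Bayes' rule gives $m_t-m_{t-1}=\mathrm{Cov}(\theta\mid Y_{1:t-1})L_t$. Bounding relative entropy by the $\chi^2$ divergence,
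$$I(\theta;Y_t\mid Y_{1:t-1})\le\mathbb E\sum_y\frac{\mathrm{Var}(\langle Q_y^t,\theta\rangle\mid Y_{1:t-1})}{\langle Q_y^t,m_{t-1}\rangle}=\mathbb E\langle L_t,m_t-m_{t-1}\rangle.$$
For each coordinate $i$, (3) gives $\sum_t\mathbb EL_{t,i}^2\le nr$. Also $\sum_t\mathbb E(m_{t,i}-m_{t-1,i})^2\le\mathrm{Var}(\theta_i)$. Sum over $t$ and apply the Cauchy–Schwarz inequality in each coordinate. ∎

**Lemma 2.** *Let $Z$ be isotropic and log-concave. Let $O=(O_1,O_2,\ldots)$ be finitely valued observations, each with a likelihood that is affine in $Z$ given the earlier observations. Then*
$$\mathbb E\big|\mathbb E[Z\mid O]\big|^2\le C\,I(Z;O).$$

*Proof.* We claim that each observation decreases the expected log-determinant of the posterior covariance by at most $C$ times its conditional mutual information with $Z$. All posteriors are log-concave, and the claim is invariant under affine changes of variable. It therefore suffices to treat the first observation.

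The posterior has density $1+\langle v,Z\rangle$ relative to the prior, where $v$ depends on $O_1$ and $\mathbb Ev=0$. Since this density is nonnegative with mean one, (F1) gives $|v|\le C$. The posterior covariance is
$$\Sigma'=I+T(v)-vv^\top,\qquad T(v)=\mathbb E_Z[\langle v,Z\rangle ZZ^\top].$$
By duality and (F3), $\|T(v)\|_{\rm HS}\le\sqrt8\,|v|$.

Fix a unit vector $w$ and a number $b$. By (F1), with prior probability at least $1/4$ we have both $1+\langle v,Z\rangle\ge1/4$ and $|\langle w,Z\rangle-b|\ge1/4$. Hence $\Sigma'\succeq cI$, and so
$$-\ln\det\Sigma'\le-\mathrm{Tr}(\Sigma'-I)+C\|\Sigma'-I\|_{\rm HS}^2.$$
Since $\mathbb ET(v)=0$, the expectation of the right side is at most $C\,\mathbb E|v|^2$.

On the other hand, put $u=\langle v,Z\rangle$. The relative entropy of the posterior from the prior is
$$\mathbb E_Z[(1+u)\ln(1+u)-u]\ge c\,\mathbb E_Z\frac{u^2}{1+|u|}\ge c\,\frac{(\mathbb E_Z|u|)^2}{1+\mathbb E_Z|u|}\ge c|v|^2.$$
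This proves the claim.

Let $\Sigma_t=\mathrm{Cov}(Z\mid O_{1:t})$. Summing the claim over the steps gives
$$\mathbb E\big|\mathbb E[Z\mid O_{1:t}]\big|^2=\mathbb E\,\mathrm{Tr}(I-\Sigma_t)\le-\mathbb E\ln\det\Sigma_t\le C\,I(Z;O_{1:t}).$$
Let $t\to\infty$. ∎

### A.2 Proofs for the two mechanisms

*Proof of Proposition 1.* Consider the map that sends positive weights $s$ to $\big((a_i^\top(I+H(s))^{-1}a_i)^{1/2}\big)_i$. If each $s_i$ changes by a factor within $e^{\pm t}$, then $I+H(s)$ changes by at most this factor in the semidefinite order. Each output then changes by a factor within $e^{\pm t/2}$. The map is thus a contraction in the complete metric $\max_i|\ln(s_i/s_i')|$, and has a unique fixed point.

Let $(\zeta_u,y_u)$, $u\le N$, be the public vectors and the responses. Put
$$\hat Z=\frac{3\sqrt{\pi/2}}{N\lambda}\sum_u\zeta_u\Big(y_u-\frac13\sum_i\bar\theta_i\,\mathrm{sign}\langle a_i,\zeta_u\rangle\Big).$$
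Since $\mathbb E[\zeta\,\mathrm{sign}\langle a_i,\zeta\rangle]=\sqrt{2/\pi}\,Ga_i/s_i$, we have $\mathbb E[\hat Z\mid Z]=GHZ=(I-G)Z$. Since $N\lambda^2=1$, we have $\mathrm{Cov}(\hat Z\mid Z)\preceq CG$. The second moment matrix of $Z-\hat Z$ is therefore at most $G^2+CG\preceq(1+C)G$. It follows that $\mathbb E\,\mathrm{Var}_{\nu'}(\theta_i)\le Cs_i^2$, and so $\mathbb ES(\nu')\le C\sum_is_i$.

Finally, $0\preceq HG\preceq I$ and $|Ga_i|\le s_i$. Hence
$$\sum_is_i=\lambda\,\mathrm{Tr}(HG)=\lambda\,\mathrm{Tr}(BHG)+\sum_i\frac{a_i^\top G(I-B)a_i}{s_i}\le\lambda\,\mathrm{Tr}B+\sum_i|(I-B)a_i|.$$
Now use $(I-B)^2\preceq I-B$. ∎

*Proof of Proposition 2.* Privacy of the reference protocol gives $1/r\le\varphi\le1$ and $\sum_y\beta\le r$ for each $t$. There are at most $3\epsilon$ classes $\mathcal A_\ell$.

For $\ell<\lceil\epsilon\rceil$, we have $\langle\varphi,\theta'\rangle\ge e^{-\ell-1}\langle\psi_{ty\ell},\bar\theta\rangle$ by the definition of $\mathcal A_\ell$. The same holds for the last class, because $\langle\varphi,\theta'\rangle\ge1/r$. Therefore
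$$w_{ty\ell}\le5e^\ell\beta,\qquad w_{ty\ell}\le\beta\big(r\langle\psi_{ty\ell},\bar\theta\rangle+2\big).$$
By (F1), $\mathbb P(x\in\mathcal A_\ell)\le e^{-\ell}$. Since $\sum_y\beta\varphi(x)=1$, the two bounds give, respectively,
$$\sum_\psi\Xi(\psi)\psi(x)\le\frac{15\epsilon}{60\epsilon},\qquad\frac2r\sum_\psi\Xi(\psi)\le\frac2r\cdot\frac{r+6\epsilon r}{60\epsilon}.$$
Both quantities are at most $1/4$. So the probability of $\perp$ lies in $[1/2,1]$ for every input. Every other response has likelihood ratio at most $1+r/2\le r$. This proves that the mechanism is well defined and private.

For $v=Az$ we have $\langle\mathbf 1,v\rangle=0$, and $v_x=0$ whenever $\bar\theta_x=0$. Dropping the response $\perp$,
$$z^\top Fz\ge\sum_\psi\frac{\Xi(\psi)\langle\psi,v\rangle^2}{\langle\psi,\bar\theta\rangle+2/r}=\frac1{60\epsilon n}\,\mathbb E\sum_{t,y}\frac{\beta\sum_\ell\langle\psi_{ty\ell},v\rangle^2}{\langle\varphi,\theta'\rangle}\ge\frac{z^\top F^{\rm ref}z}{180\epsilon^2n}.$$
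The last step is the Cauchy–Schwarz inequality over $\ell$. ∎

### A.3 Proof of Proposition 3

In this proof only, put $G=(I+NF)^{-1}$. Write $S=S(\nu)$.

By (3), $F=A^\top MA$ for a positive semidefinite matrix $M$ with diagonal entries at most $r$. Write $M^{1/2}A$ as the sum of the rank-one matrices $M^{1/2}e_ia_i^\top$. The triangle inequality for the nuclear norm gives $\mathrm{Tr}\,F^{1/2}\le S\sqrt r$. Since $x/(1+x)\le\sqrt x$,
$$\mathrm{Tr}(NFG)\le S\sqrt{Nr}. \tag{4}$$

**Step 1: An estimate whose noise is bounded for every $\theta$.** Let $y_1,\ldots,y_N$ be the responses in $W$. Define
$$b_y=\frac{A^\top\tilde Q_y}{\langle\tilde Q_y,\bar\theta\rangle},\qquad\hat Z=G\sum_ub_{y_u},\qquad F_x=\sum_y\tilde Q_y(x)b_yb_y^\top.$$
Then $\mathbb E[\hat Z\mid\theta]=(I-G)Z$ and $\sum_x\bar\theta_xF_x=F$.

By (F1), we can choose $L'=CL$ such that $\mathbb E(\theta_x-L'\bar\theta_x)_+\le\bar\theta_x/g$ for all $x$. For the analysis, independently flag each individual of category $x$ with probability $(1-L'\bar\theta_x/\theta_x)_+$. Write
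$$\hat Z=(I-G)Z+\xi_0+\xi_1,$$
where $\xi_0$ and $\xi_1$ are the contributions of the unflagged and flagged individuals, each centered given $\theta$. Then
$$\mathrm{Cov}(\xi_0\mid\theta)\preceq L'NGFG\preceq L'G,\qquad\mathbb E\,\xi_1\xi_1^\top\preceq NGFG/g.$$

Let $\Gamma=\xi_1+\zeta$, where $\zeta\sim\mathcal N(0,G)$ is independent of everything else. Put $W'=(W,\Gamma)$. By the Gaussian channel bound and (4),
$$I(\Gamma;Y\mid W)\le I(\Gamma;\xi_1)\le\tfrac12\mathbb E\,\xi_1^\top G^{-1}\xi_1\le S\sqrt{nr/g}.$$
Hence
$$I(\theta;Y\mid W)\le I(\theta;Y\mid W')+S\sqrt{nr/g}. \tag{5}$$
Moreover, with $\xi=\zeta-\xi_0$,
$$Z-(\hat Z-\Gamma)=GZ+\xi,\qquad\mathbb E[\xi\xi^\top\mid\theta]\preceq CL\,G. \tag{6}$$

**Step 2: Keeping the reference posterior bounded.** We insert auxiliary observations into the reference transcript. They do not depend on $W'$, and the reference protocol ignores them.

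Let $\Lambda'=C\Lambda$, with $C$ large. Before each reference response, let $\mathcal F$ denote the augmented transcript so far. Suppose that the largest eigenvalue $\mu$ of $\mathrm{Cov}(Z\mid\mathcal F)$ exceeds $\Lambda'$, with unit eigenvector $w$. Then reveal a sign with mean $\delta\langle w,Z-\mathbb E[Z\mid\mathcal F]\rangle$, where $1/\delta$ is the diameter of the support of $Z$. Repeat until $\mathrm{Cov}(Z\mid\mathcal F)\preceq\Lambda'I$.

Such a sign has an affine likelihood and carries information at most $\delta^2\mu$. It moves the posterior mean of $Z$ by squared distance $\delta^2\mu^2\ge\delta^2\Lambda'^2$. The expected sum of all squared moves is at most $\mathbb E|Z|^2$. So the expected number of inserted signs is finite.

Let $I_{\rm aux}$ be the sum of the conditional mutual informations of the inserted signs. It is at most $1/\Lambda'$ times the expected sum of squared moves, and in particular is finite. A reference response is independent of the earlier signs given $\theta$ and the earlier responses. Conditioning on those signs therefore cannot increase its information. Thus the augmented transcript has information at most $I(\theta;Y)+I_{\rm aux}$. Lemma 2 gives
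$$\Lambda'I_{\rm aux}\le C\big(I(\theta;Y)+I_{\rm aux}\big),\qquad\text{and hence}\qquad I_{\rm aux}\le\frac{I(\theta;Y)}{2\Lambda}.$$

The augmented transcript is independent of $W'$ given $\theta$. So conditioning on $W'$ cannot increase the information of an inserted sign. Let $\mathcal F_t$ be the augmented transcript just before $Y_t$. The chain rule gives
$$I(\theta;Y\mid W')\le\frac{I(\theta;Y)}{2\Lambda}+\sum_{t=1}^nI(\theta;Y_t\mid\mathcal F_t,W'). \tag{7}$$

**Step 3: Predicting each reference response.** Fix $t$. Write $Q=Q^t$, and write $Q\theta$ for the vector $(\langle Q_y,\theta\rangle)_y$. Put
$$\tilde\theta=\bar\theta+A\big(\hat Z-\Gamma+G\,\mathbb E[Z\mid\mathcal F_t]\big).$$
Choose $\theta^\circ\in\Delta$ so that $Q\theta^\circ$ is closest to $(Q\tilde\theta)_+$ in Hellinger distance. Both $\tilde\theta$ and $\theta^\circ$ are functions of $(\mathcal F_t,W')$.

For probability vectors $p\le e^\epsilon q$, the standard comparison of divergences gives $\mathrm{KL}(p\|q)\le C\epsilon\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Combine this with the triangle inequality and the bound $(\sqrt x-\sqrt{x'_+})^2\le(x-x')^2/x$. We obtain
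$$I(\theta;Y_t\mid\mathcal F_t,W')\le\mathbb E\,\mathrm{KL}(Q\theta\|Q\theta^\circ)\le C\epsilon\,\mathbb E\sum_y\frac{\langle Q_y,\theta-\tilde\theta\rangle^2}{\langle Q_y,\theta\rangle}. \tag{8}$$

Condition on $\mathcal F_t$ and fix $y$. Put $v=A^\top Q_y$ and $\omega=1/\langle Q_y,\theta\rangle$. By (6),
$$\langle Q_y,\theta-\tilde\theta\rangle=U+\langle v,\xi\rangle,\qquad U=\langle Gv,\,Z-\mathbb E[Z\mid\mathcal F_t]\rangle.$$
The vector $\xi$ is independent of $\mathcal F_t$ given $\theta$. So (6) gives $\mathbb E[\omega\langle v,\xi\rangle^2]\le CL\,v^\top Gv\,\mathbb E\omega$.

The variable $U$ is centered and log-concave. By Step 2, its variance is at most $\Lambda'v^\top Gv$. Also $\omega$ varies by a factor of at most $r$. Take $p=1+\epsilon$ and let $p'$ be its conjugate exponent. Then $\|\omega\|_{p'}\le r^{1/p}\mathbb E\omega\le e\,\mathbb E\omega$. Hölder's inequality and (F1) give
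$$\mathbb E[\omega U^2]\le\|U\|_{2p}^2\|\omega\|_{p'}\le C\Lambda\epsilon^2\,v^\top Gv\,\mathbb E\omega.$$

Substitute these two bounds into (8) and sum over $t$. Using $\epsilon\le L$, Proposition 2 and (4),
$$\sum_tI(\theta;Y_t\mid\mathcal F_t,W')\le C\Lambda L^3\,\mathrm{Tr}(GF^{\rm ref})\le\frac{C\Lambda L^5}{g}\,\mathrm{Tr}(NFG)\le C\Lambda L^5S\sqrt{\frac{nr}g}.$$
Together with (5) and (7), this proves the proposition. ∎

### A.4 Proofs for the upper bound

*Proof of Proposition 4.* Solve (1) for $\Pi$ with $\lambda=(nr)^{-1/2}$, and put $\Phi=\sum_is_i$. We show that $\Phi\le C\rho$. The result then follows from Proposition 1 with $B=I-G$, because $\mathrm{Tr}B=\Phi\sqrt{nr}$ and $a_i^\top(I-B)a_i=s_i^2$.

Rotate $Z$ so that $H=\mathrm{diag}(h_1,\ldots,h_m)$ with $h_1\ge\cdots\ge h_m>0$. Define
$$V=H^{1/2}Z,\qquad k=\#\{j:h_j\ge1\},\qquad\omega_j=\min(h_j,1),\qquad d=\sum_j\omega_j.$$
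Then $d\ge\mathrm{Tr}(HG)=\Phi/\lambda$.

Let $W$ be $V_{1:k}$ plus independent standard Gaussian noise. Estimate $V$ by $(W,0)$. The resulting error in $\theta_i$ is centered and log-concave, with variance $\sum_ja_{ij}^2\min(1,1/h_j)\le2s_i^2$. Lemma 1, applied to the posterior given $W$, yields $I(\theta;Y\mid W)\le\sqrt2\,d$. Also $I(V;W)\le\frac12\sum_{j\le k}\ln(2h_j)$. Thus
$$I(V;W,Y)\le\tfrac12\sum_{j\le k}\ln h_j+2d.$$

Let $M_0=\max(k,\lceil d/2\rceil)$. For $M_0\le M\le m$, fact (F2) and the last display bound the conditional entropy:
$$h(V_{1:M}\mid W,Y)\ge\tfrac12\sum_{j\le M}\ln\omega_j-CM.$$
Put $e_j=\mathbb E\,\mathrm{Var}(V_j\mid W,Y)/\omega_j$. The Gaussian maximum entropy bound and the arithmetic–geometric mean inequality give $\sum_{j\le M}e_j\ge cM$. Summing by parts, with $\omega_{m+1}=0$,
$$\sum_j\omega_je_j\ge c\sum_{M\ge M_0}(\omega_M-\omega_{M+1})M=c\sum_j\min(\omega_j,\omega_{M_0})\ge\frac{cd}2.$$
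For the last step, the sum equals $d$ if $M_0=k$. Otherwise it is at least $d-(M_0-1)\ge d/2$.

Let $\eta=\theta-\mathbb E[\theta\mid W,Y]$. By (1), $\sum_i\|\eta_i\|_2^2/s_i=\lambda\sum_j\omega_je_j\ge c\Phi$. By (2) and (F1), $\|\eta_i\|_4\le Cs_i$ and $\sum_i\|\eta_i\|_1\le2\rho$. Applying (2) again and then Hölder's inequality,
$$c\Phi\le C\sum_i\|\eta_i\|_1^{2/3}s_i^{1/3}\le C\rho^{2/3}\Phi^{1/3}.$$
Hence $\Phi\le C\rho$. ∎

*Proof of Theorem 1.* Take a reference protocol and an estimator $\hat\theta(Y)$ with risk $\rho$. Run Algorithm 1 with $N=gn$, where $g=\lceil C_0\Lambda^3\epsilon^5\sqrt r\,\rceil$. Let $\mathcal D_k$ be the data after $k$ rounds, and let $\nu_k$ be the posterior. Each $\nu_k$ is log-concave. Put
$$S_k=\mathbb E\,S(\nu_k),\qquad I_k=I(\theta;Y\mid\mathcal D_k).$$
Additional responses increase neither quantity. We may therefore bound $S_{k+1}$ using only Step 1 of the algorithm, and $I_{k+1}$ using only Step 2.

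Work conditionally on $\mathcal D_k$. Take $B=\mathrm{Cov}(\mathbb E[Z\mid Y])$ and $\eta=\theta-\mathbb E[\theta\mid Y]$. Lemma 2 gives $\mathrm{Tr}B\le C\,I(\theta;Y)$. By (2) and (F1), for every $\delta>0$,
$$\sqrt{a_i^\top(I-B)a_i}=\|\eta_i\|_2\le C\|\eta_i\|_1^{1/3}|a_i|^{2/3}\le C\big(\delta|a_i|+\delta^{-2}\|\eta_i\|_1\big).$$
The sum $\sum_i\|\eta_i\|_1$ is at most twice the conditional risk of $\hat\theta(Y)$. Apply Proposition 1, choose $\delta=c/\Lambda$, and average over $\mathcal D_k$:
$$S_{k+1}\le\frac{S_k}{4\Lambda}+C_1\frac{I_k}{\sqrt N}+C\Lambda^2\rho. \tag{9}$$
Proposition 3 gives
$$\frac{I_{k+1}}{\sqrt N}\le\frac1{2\Lambda}\frac{I_k}{\sqrt N}+C\Lambda L^5\frac{\sqrt r}{g}S_k. \tag{10}$$

Since $\Lambda\le r$, we have $L\le C\epsilon\ln C_0$. For a large enough universal $C_0$, the coefficient of $S_k$ in (10) is therefore at most $1/(8C_1\Lambda^2)$. Define $U_k=S_k+4C_1\Lambda I_k/\sqrt N$. Combining (9) and (10),
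$$U_{k+1}\le\frac3{4\Lambda}U_k+C\Lambda^2\rho.$$

Proposition 4 gives $S_1\le C\sqrt r\rho$, and Lemma 1 gives $I_1\le S_1\sqrt{nr}$. So $U_1\le C\Lambda r\rho$. By the choice of $J$, we have $(3/(4\Lambda))^{J-1}\le1/r$. Hence $S_J\le U_J\le C\Lambda^2\rho$.

The output has risk at most $S_J$. Since $J\le6\epsilon$, the number of individuals is $2JN\le C\Lambda^3\epsilon^6\sqrt r\,n$. Taking $\rho$ close to $R(\Pi,n)$ completes the proof. ∎

### A.5 Proof of Theorem 2

The notation in this subsection is local. The prior has two parts. The first contains many pointer-chasing instances, which contribute little to the loss. The second contains noisy sums of their answers. These sums dominate the loss but are hard to measure directly.

**Step 1: A smooth pointer function.** Choose $M=2^\ell\in[\sqrt r,2\sqrt r]$. Put $q=(J+1)\ell$ and $m=qM$. Arrange a vector $z\in[-1,1]^m$ into nodes $z_{i,v}\in[-1,1]^\ell$, with level $i\le J+1$ and address $v\in\{\pm1\}^\ell$. The *path* of $z$ is
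$$v_1=(1,\ldots,1),\qquad v_{i+1}=\mathrm{sign}(z_{i,v_i}).$$
Its nodes $z_{i,v_i}$ contain $q$ coordinates in total.

Let $\omega:\mathbb R\to[0,1]$ be smooth and even. Require that $\omega=0$ on $[-\frac1{8q},\frac1{8q}]$, that $\omega=1$ outside $[-\frac1{4q},\frac1{4q}]$, and that $|\omega'|\le Cq$ and $|\omega''|\le Cq^2$. Define
$$f(z)=\frac1H\,\mathrm{sign}(z_{J+1,v_{J+1},1})\prod_{i\le J+1,\ j\le\ell}\omega(z_{i,v_i,j}),\qquad H=Cq^3.$$
If no path coordinate is zero, the path is locally constant. Otherwise $f$ vanishes near $z$, as one sees from the first level at which a zero occurs. So $f$ is smooth. Locally it depends on at most $q$ coordinates, so a suitable constant in $H$ gives $|f|\le1$ and $\|\nabla^2f\|_{\rm op}\le1$.

**Step 2: The prior.** Put $b=\lceil C_2\Lambda^2H^2\rceil$, $k=\lceil r/b\rceil$ and $P=kb$. The constant $C_2$ is chosen at the end. For a large enough constant in the theorem, its hypothesis implies
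$$1\le g\le\frac{c\sqrt r}{q^2b^{10}\epsilon}, \tag{11}$$
with $c$ as small as we wish. In particular, $b\le r$ and $r\le P\le2r$.

Take independent blocks $Z_1,\ldots,Z_P\in[-1,1]^m$, each with density proportional to $e^{-|z|^2}$. Divide them into $k$ groups of $b$ blocks. For group $w$, let $f_w$ be the sum of $f(Z_u)$ over its blocks. Let $T_w$ be $f_w$ plus independent standard Laplace noise.

Up to a constant, the negative log-density of $(Z,T)$ is
$$|z|^2+\sum_w|t_w-f_w(z)|=\max_{s\in\{\pm1\}^k}\Big(|z|^2+\sum_ws_w\big(t_w-f_w(z)\big)\Big).$$
The blocks are disjoint and $\|\nabla^2f\|_{\rm op}\le1$, so each function in the maximum is convex. Thus $(Z,T)$ is log-concave.

The alphabet is the disjoint union of $[P]\times\{\pm1\}^m$ and $\{\pm1\}^k$. For a large number $\tau$, put $a=1/(2mk\tau)$ and $a'=a\sqrt{m/k}$. Define
$$\theta(u,x)=\frac{1+a\langle Z_u,x\rangle}{2P\,2^m},\qquad\theta(x)=\frac{1+a'\langle T,x\rangle}{2\cdot2^k}. \tag{12}$$
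Let $\Pi$ be the law of $\theta$ conditional on $\|T\|_\infty\le\tau$. It is log-concave by (F1).

It is easier to work without the conditioning, and instead to clip each $T_w$ to $[-\tau,\tau]$ in (12). This changes every risk by at most $Cke^{b-\tau}$, and clipping moves $T_w$ by at most $e^{b-\tau}$ in expectation. Both errors are negligible compared with $a$ as $\tau\to\infty$, so we may ignore them. Let $\theta^0$ be the value of (12) at $Z=0$, $T=0$. Every parameter below lies between $\theta^0/2$ and $3\theta^0/2$.

**Step 3: A protocol with $J+1$ rounds.** The protocol follows all $P$ paths at once. To estimate one chosen coordinate $j(u)$ in every block $u$, map $(u,x)$ to $(u,x_{j(u)})$, and map the second part of the alphabet to one extra symbol. Then apply standard randomized response on these $2P+1$ symbols.

The difference between the indicators of the responses $(u,1)$ and $(u,-1)$ has mean
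$$\frac{r-1}{r+2P}\cdot\frac{aZ_{u,j(u)}}{2P}$$
and second moment at most $C/P$. With $n_0=\lceil Pb^6/a^2\rceil$ individuals, each $Z_{u,j(u)}$ is therefore estimated without bias and with variance at most $Cb^{-6}$.

In round $i$, estimate in this way the $\ell$ coordinates of the current node of each block. Their signs give the next address. The total number of individuals is $n=qn_0$.

Fix a block. With probability at least $1-Cqb^{-2}$, all $q$ estimation errors are below $b^{-2}$ and all path coordinates exceed $b^{-2}$ in absolute value. In that case the path is recovered, and the plug-in estimate of $f(Z_u)$ has error at most $Cb^{-2}$. Otherwise its error is at most $2/H$. Its mean squared error is thus at most $Cb^{-2}$.

Summing over a group gives $\mathbb E(\hat T_w-T_w)^2\le C$. Estimate $\theta$ by evaluating (12) at $(0,\hat T)$. Then
$$R_{J+1}(\Pi,n)\le C\big(a\sqrt m+a'\sqrt k\big)\le Ca\sqrt m. \tag{13}$$

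**Step 4: Information in one response.** For an $\epsilon$-LDP mechanism $Q$, put $L_y=Q_y/\langle Q_y,\theta^0\rangle$. Let $\mathbb E_y$ denote expectation under $y\sim Q\theta^0$. The $\chi^2$ bound gives
$$\mathrm{KL}(Q\theta\|Q\theta')\le2\,\mathbb E_y\langle L_y,\theta-\theta'\rangle^2. \tag{14}$$
Let $\alpha_{y,u}\in\mathbb R^m$ be the average of $L_y(u,x)\,x$ over $x\in\{\pm1\}^m$. Let $\beta_y\in\mathbb R^k$ be the average of $L_y(x)\,x$ over $x\in\{\pm1\}^k$. Then
$$\mathbb E_y|\alpha_{y,u}|^2\le r,\qquad|\beta_y|^2\le8\epsilon. \tag{15}$$
The first bound follows from Bessel's inequality and (3). For the second, note that $L_y$ has average at most $2$ on $\{\pm1\}^k$. After normalization it is a density bounded by $r$, so its relative entropy from the uniform law is at most $\epsilon$. By superadditivity of relative entropy and Pinsker's inequality in each coordinate, its mean has squared norm at most $2\epsilon$.

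**Step 5: Protocols with $J$ rounds.** Consider any such protocol with at most $n'=gn$ individuals. Let $O$ be its transcript, including public randomness. Fix a block $u$ in a group $w$.

Generate $Z_u$ as follows. Draw a background block $Z'$ and independent nodes $V_1,\ldots,V_{J+1}$, all with the same coordinate distribution as $Z_u$. Put $v_{i+1}=\mathrm{sign}(V_i)$. Let $Z^{(i)}$ be $Z'$ with the nodes $(1,v_1),\ldots,(i,v_i)$ overwritten by $V_1,\ldots,V_i$. Then $Z_u:=Z^{(J+1)}$ has the correct law.

Compare three joint laws of the latent variables and the transcript:

- $\mathbb P_0$ is the true law.
- $\mathbb P_1$ generates the data with $T_w-f(Z_u)$ in place of $T_w$, before clipping.
- $\mathbb P_2$ does the same, and also uses $Z^{(i)}$ in place of $Z_u$ in round $i$.

Under $\mathbb P_2$, the node $V_{J+1}$ is independent of $(O,V_1,\ldots,V_J)$. Changing the sign of its first coordinate changes the sign of $f(Z_u)$. So $f(Z_u)$ has conditional mean zero given $O$ under $\mathbb P_2$. Consequently, under the true law,
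$$\mathbb E\big|\mathbb E[f(Z_u)\mid O]\big|\le2\,\mathrm{TV}(\mathbb P_0,\mathbb P_2). \tag{16}$$

In round $i$, the blocks $Z^{(i)}$ and $Z_u$ differ in at most $q$ coordinates, each by at most $2$. These coordinates lie at the addresses $v_{i+1},\ldots,v_{J+1}$. Under $\mathbb P_2$, these addresses are uniform and independent of the mechanisms of round $i$, because the earlier rounds do not involve $V_i,\ldots,V_{J+1}$. So, given the mechanism, each coordinate is affected with probability at most $1/M$. The chain rule, (14), the Cauchy–Schwarz inequality and (15) give
$$\mathrm{KL}(\mathbb P_2\|\mathbb P_1)\le2n'\,\frac{a^2}{P^2}\cdot\frac{qr}M\le\frac{Cgq^2b^6}{\sqrt r}.$$

Similarly, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ is at most the $\mathbb P_0$-expectation of the sum, over individuals, of $\frac12a'^2\,\mathbb E_y\beta_{y,w}^2$. The law of $O$ under $\mathbb P_0$ does not depend on the chosen block. Averaging over the blocks and using (15),
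$$\frac1P\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{4n'a'^2\epsilon}{k}\le\frac{Cgq^2b^8\epsilon}{\sqrt r}.$$

By (11), Pinsker's inequality and the triangle inequality, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_2)$ over the blocks is at most $1/b$. Hence (16) gives
$$\frac1k\sum_w\mathbb E\big|\mathbb E[f_w\mid O]\big|\le2.$$

The variables $f(Z_u)$ are independent and symmetric, and $|f(Z_u)|=1/H$ with probability at least $1/2$. Khintchine's inequality gives $\mathbb E|f_w|\ge c\sqrt b/H$. The Laplace noise has mean absolute value $1$. By (2), every estimator $\hat T(O)$ therefore satisfies
$$\frac1k\sum_w\mathbb E|\hat T_w-T_w|\ge\frac12\Big(\frac{c\sqrt b}H-2\Big)-1\ge c\sqrt{C_2}\,\Lambda,$$
provided $C_2$ is large.

Finally, take any estimator $\hat\theta$. Choose $\hat T$ to minimize the $\ell_1$ distance between $\hat\theta$ and (12) on $\{\pm1\}^k$. The triangle inequality and Khintchine's inequality give
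$$\|\hat\theta-\theta\|_1\ge ca'|\hat T-T|\ge\frac{ca'}{\sqrt k}\sum_w|\hat T_w-T_w|.$$
Therefore $R_J(\Pi,gn)\ge c\sqrt{C_2}\,\Lambda\,a\sqrt m$. Comparing with (13) and taking $C_2$ large enough proves the theorem. ∎
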